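# When Local Solvers Remove the Condition Number: A Sharp Bound on Communication Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frameworks such as CoCoA⁺ let each machine run an arbitrary solver on its own data. Yet their general bounds on communication are polynomial in the condition number $\kappa$, like those of gradient methods. We introduce the *distortion* $\chi$ of a data partition, which measures how well nearby local models can be merged into one. For quadratic losses it is bounded when the local Hessians are orthogonal, equal or commuting, and it stays bounded when each is perturbed arbitrarily by a constant factor. We give a recursive framework, built from the CoCoA⁺ subproblem, whose round complexity for bounded $\chi$ is polylogarithmic in $\kappa$ for quadratic losses and quasi-polylogarithmic for all smooth convex losses. We also prove a matching lower bound. For ridge regression on two machines, the optimal number of rounds among support-respecting methods is

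$$\chi^{(1/2+o(1))\log_2(\log\kappa/\log\chi)}.$$

In particular, no such method has complexity polynomial in $\chi$ and $\log\kappa$ jointly.

## 1. Motivation

When training data are spread over $K$ machines, rounds of communication often dominate the running time. The CoCoA⁺ framework of Ma et al. [1] lets every machine work on a local subproblem, with any solver, before a single vector is exchanged. The aim is to replace communication by local computation.

The general theory does not show such a replacement. Even with exact local solutions, the guarantee of [1] for smooth losses is $O(\kappa\log(1/\epsilon))$ rounds. Accelerated methods reduce $\kappa$ to $\sqrt\kappa$, which needs no local solver and is optimal for worst-case partitions under a standard structural assumption [3]. Any further gain must therefore come from the partition.

Two favorable cases are classical: the machines hold orthogonal data [4], or they hold similar data [5, 6]. Neither covers the following simple situation. All machines observe mixtures of the same unknown latent factors, the variance of each factor differs arbitrarily between machines, and each machine has a finite sample. The local Hessians are then neither orthogonal nor close, and sampling noise keeps them far from commuting. We identify a property that all these partitions share and determine how many rounds it saves.

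### 1.1 Contributions

*A Robust Measure of Difficulty.* The distortion $\chi$ compares the Moreau envelope of the sum of the local objectives with the sum of their envelopes. For quadratic losses, changing each local Hessian by a constant factor in the Loewner order changes $\chi$ by at most a constant factor.

*Rates for General Losses.* For smooth convex losses, our framework halves the suboptimality in $\sqrt K\,(\chi\log\kappa)^{O(\log\log\kappa)}$ rounds. It allows arbitrary local solvers and sends one vector per machine and round.

*Polylogarithmic Rates.* For quadratic losses the bound improves to $\sqrt K\,(\log\kappa)^{O(\log\chi)}$. This covers the latent factor model above without estimating the factors.

*A Matching Lower Bound.* The exponent of $\log\kappa$ has to grow with $\chi$. Our upper and lower bounds agree on its leading term, $\frac12\log_2\chi$.

### 1.2 Outline

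Section 2 states the problem and defines the distortion. Section 3 describes the framework, Section 4 gives the results, and Section 5 discusses related work. The proofs are in the appendix.

## 2. Background and Problem Formulation

We count rounds and treat local computation as free. In one round of our methods, each machine contributes a vector in $\mathbb R^d$ and all machines receive the sum.

### 2.1 Problem Formulation

Machine $k$ holds the examples $x_i\in\mathbb R^d$ with $i\in\mathcal P_k$, which form the columns of $X_k$. The losses $\ell_i$ are convex and $(1/\gamma)$-smooth. We minimize

$$P(w)=\sum_{k=1}^Kf_k(w)+\frac\lambda2\|w\|^2,\qquad f_k(w)=\frac1n\sum_{i\in\mathcal P_k}\ell_i(x_i^Tw).$$

As in [1], let $\sigma_{\max}=\max_k\|X_k\|^2$, and let $\sigma'\ge1$ satisfy $\|\sum_kX_kh_k\|^2\le\sigma'\sum_k\|X_kh_k\|^2$ for all $h_1,\dots,h_K$. The choice $\sigma'=K$ is always valid. Each $f_k$ is $L$-smooth with $L=\sigma_{\max}/(\gamma n)$. We write $\kappa$ for an upper bound on $1+\sigma'L/\lambda$, the condition number in the rate of [1]. A point $w$ is *$\epsilon$-accurate* if $P(w)-\min P\le\epsilon\,(P(0)-\min P)$.

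*Notation.* The letter $C$ denotes absolute constants. We write $\|x\|_A^2=x^TAx$ and $\operatorname{cond}(T)=\|T\|\|T^{-1}\|$. The *Bregman function* of $f$ at $p$ and the *Moreau envelope* of $\varphi$ are

$$h\mapsto f(p+h)-f(p)-\langle\nabla f(p),h\rangle,\qquad e_t\varphi(h)=\min_v\Big\{\varphi(v)+\frac t2\|v-h\|^2\Big\}.$$

### 2.2 Technical Assumptions

**Assumption 2.1** (Distortion at most $\chi$). Whenever $\varphi_k$ is a Bregman function of $f_k$ for each $k$, at possibly different points,

$$\chi\cdot e_t\Big(\sum_k\varphi_k\Big)(h/\chi)\le\sum_ke_t\varphi_k(h)+\frac\lambda4\|h\|^2\qquad\text{for all }h\in\mathbb R^d,\ t>0.\tag{1}$$

Informally, if each machine has a step near $h$ that is cheap for that machine, then one step near $h/\chi$ is cheap for all of them. By convexity, (1) persists when $\chi$ increases, and it always holds with $\chi=2\kappa$.

For quadratic losses with local Hessians $H_k$, put $H{:}t=tH(H+tI)^{-1}$. Then (1) reads

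$$\Big(\sum_kH_k\Big){:}t\ \preceq\ \chi\Big(\sum_kH_k{:}t+\frac\lambda2I\Big)\qquad\text{for all }t>0.\tag{2}$$

The map $H\mapsto H{:}t$ is monotone, and $(cH){:}t\preceq c\,(H{:}t)$ for $c\ge1$. Hence any Hessians with $H_k\preceq H_k'\preceq cH_k$ have distortion at most $c\chi$.

Our methods take bounds $4\le\chi\le\kappa$ as input. Throughout,

$$Q=\frac{\log\kappa}{\log\chi},\qquad m=\lceil\log_2Q\rceil.$$

## 3. The Framework

The framework reduces a problem with condition number $\rho$ to problems with condition number about $\sqrt\rho$. Write $\varphi^t=e_t\varphi$ for $t<L$, and $\varphi^L=\varphi$. For $s\ge\lambda$ and $t\le L$, an *$(s,t)$-problem* is, up to an additive constant, a function

$$\Phi(x)=\sum_k\varphi_k^t(x)+\langle b,x\rangle+\frac s2\|x\|^2,$$

where $\varphi_k$ is a Bregman function of $f_k$. Its *ratio* is $\rho=t/s$. The objective $P$ is a $(\lambda,L)$-problem. Set $\beta=32\chi$ and $q=\lceil2\log_2\kappa\rceil$.

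**Algorithm 1.** $\mathrm{Halve}(\Phi,x)$, for an $(s,t)$-problem $\Phi$ of ratio $\rho$.

If $\rho\le\beta^2$, run $C\beta\sqrt{\sigma'}$ accelerated gradient steps from $x$ and return the result. Otherwise set $u=s\sqrt{\rho/\beta}$ and $t'=\beta u$, repeat the following cycle $\lceil3\chi\rceil$ times, and return $x$.

1. Starting from $x$, apply Halve $q$ times to $\Phi+\frac u2\|\cdot-x\|^2$. Call the result $x_1$.
2. Compute $b'=\nabla\Phi(x_1)$. Each machine finds the Bregman function $\psi_k$ of $f_k$ for which $\psi_k^t$ is the Bregman function of $\varphi_k^t$ at $x_1$ (Lemma 3.1).
3. Set $h=\mathrm{Halve}(\Gamma,0)$, where $\Gamma(h)=\sum_ke_{t'}\psi_k(h)+\langle b',h\rangle+\frac s2\|h\|^2$.
4. Starting from $x_1$, apply Halve $q$ times to $\Phi+\frac u2\|\cdot-x_1-h/\chi\|^2$. The result is the new $x$.

Steps 1 and 4 raise the strong convexity, and step 3 lowers the smoothness. Every recursive call has ratio at most $\sqrt{\beta\rho}$.

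### 3.1 The Local Subproblems

Let $\varphi$ be the Bregman function of $f_k$ at $p$, and put $\alpha_i=-\ell_i'(x_i^Tp)$. By Fenchel duality, $\nabla e_t\varphi(x)=-X_kh^\star/n$, where $h^\star$ solves

$$\max_h\ -\frac1n\sum_{i\in\mathcal P_k}\ell_i^*(-\alpha_i-h_i)-\frac1n\langle X_kh,p+x\rangle-\frac1{2tn^2}\|X_kh\|^2.\tag{LO}$$

This is the local subproblem of [1], which fixes $t=\lambda/\sigma'$. Here $t$ varies. One gradient of an $(s,t)$-problem therefore costs one round.

**Lemma 3.1.** *Let $\varphi$ be the Bregman function of $f_k$ at $p$. Let $v$ attain the minimum in $e_t\varphi(x)$ if $t<L$, and let $v=x$ if $t=L$. Then the Bregman function of $\varphi^t$ at $x$ is $\psi^t$, where $\psi$ is the Bregman function of $f_k$ at $p+v$. Moreover, every $(s,t)$-problem is $s$-strongly convex and $(s+\sigma't)$-smooth.*

### 3.2 A Faster Implementation for Quadratic Losses

For quadratic losses, the $q$ repetitions can be avoided by also building good starting points recursively. Define

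$$t_j=\lambda\chi^j,\qquad A_j=\lambda I+\sum_kH_k{:}t_j,\qquad M_{ij}=A_j+t_iI.$$

Multiplying by $A_j$ costs one round. For each dyadic interval $[i,j]\subseteq[0,2^m]$ we define an approximate inverse $B_{ij}$ of $M_{ij}$ and a merging operator $G_{ij}$. These operators are only applied to vectors and are never formed.

**Algorithm 2.** If $j=i+1$, let $G_{ij}=I$, and let $B_{ij}$ be $C\sqrt{\sigma'\chi}$ Chebyshev steps for $M_{ij}$. Otherwise let $l=(i+j)/2$.

1. $B_{ij}$ is $C\sqrt\chi$ Chebyshev steps for $M_{ij}$ with the preconditioner
$$S=\chi B_{lj}+G_{lj}B_{il}G_{lj}^T.$$
2. $G_{ij}h$ is obtained from $z=G_{lj}G_{il}h$ by $\lceil\log_4(4\chi)\rceil$ steps of $z\leftarrow z-B_{ij}(M_{ij}z-t_ih)$.

To minimize $P$, run the accelerated gradient method with preconditioner $B_{0,2^m}$.

### 3.3 Compatibility of the Subproblems

The next lemma bounds the distortion without reference to $\kappa$.

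**Lemma 3.2.** *(a) Let $T$ be invertible, $\eta\ge1$ and $0\le\mu\le\lambda/(2K)$. Suppose that for every Bregman function $\varphi$ of every $f_k$ there is a convex function $\omega$, even in each coordinate, with $\omega(0)=0$ and*

$$\eta\,\omega(Th/\eta)\le\varphi(h)+\frac\mu2\|h\|^2\le\omega(Th)\qquad\text{for all }h.$$

*Then (1) holds with $\chi=\max\{\eta,\operatorname{cond}(T)^2\}$. For quadratic losses it suffices that there are diagonal matrices $D_k$ with*

$$H_k+\mu I\preceq T^TD_kT\preceq\eta\,(H_k+\mu I).\tag{3}$$

*(b) For arbitrary smooth convex losses, (1) holds with a constant that depends only on the data and the partition. If different machines hold orthogonal examples, this constant is $1$.*

The algorithms do not need to know $T$ or $D_k$.

## 4. Main Results

### 4.1 Quality of Local Solutions

We use the notion of local accuracy from [1].

**Assumption 4.1.** There is $\Theta\in[0,1)$ such that, on any problem of the form (LO), the local solver returns a point whose expected suboptimality is at most $\Theta$ times that of $h=0$.

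**Lemma 4.2.** *Fix an instance and a run of either algorithm. Replace each exact solution of (LO) by $N$ successive calls to the local solver. The number of rounds is unchanged, and the output differs from the exact output by $O(\Theta^N)$ in mean square, with a constant independent of $N$.*

The quality of the solver thus affects only the local work, and we state the results for exact local solutions.

### 4.2 Complexity Bounds

**Theorem 4.3** (Smooth convex losses). *Under Assumption 2.1, repeated calls to Algorithm 1 find an $\epsilon$-accurate point in at most*

$$\sqrt{\sigma'}\,(C\chi\log\kappa)^{m+1}\log(2/\epsilon)$$

*rounds.*

**Theorem 4.4** (Quadratic losses). *Suppose $a/\gamma\le\ell_i''\le1/\gamma$ for some $a\in(0,1]$, and the matrices $H_k=X_kX_k^T/(\gamma n)$ satisfy (2). Then Algorithm 2 finds an $\epsilon$-accurate point in at most*

$$C\sqrt{\sigma'\chi/a}\ \big(C\sqrt\chi\,\log\chi\big)^m\log(2/\epsilon)$$

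*rounds. Ridge regression is the case $a=1$.*

For the lower bound, join two features on machine $k$ if both are nonzero in one of its examples. Machine $k$ has *reached* a feature if it is connected in this graph to the support of a previously communicated vector, or to the support of a local example with a nonzero label. A method is *support-respecting* if each machine sends and outputs only vectors supported on features it has reached.

Neither the local computation nor the number of vectors sent per round is limited. On ridge regression, this class contains that of Arjevani and Shamir [3]. It also contains CoCoA⁺ and both of our algorithms with exact local solutions.

**Theorem 4.5** (Lower bound). *There is an absolute constant $C_0$ with the following property. Let $\chi\ge4C_0$, and let $p\ge1$ be an integer with $9p2^p\le Q$. Then there is a ridge regression problem on two machines, with condition number at most $\kappa$ and distortion at most $\chi$, on which every support-respecting method needs at least*

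$$\tfrac1{36}(\chi/C_0)^{p/2}-1$$

*rounds to find a $\frac12$-accurate point. The problem even satisfies (3), with $\mu=0$ and $\max\{\eta,\operatorname{cond}(T)^2\}\le\chi$.*

### 4.3 Discussion and Interpretations of Convergence Results

Let $R^\star(\chi,\kappa)$ be the optimal worst-case number of rounds in the setting of Theorem 4.5. The largest admissible $p$ is $\log_2Q-O(\log\log Q)$, while $m\le\log_2Q+1$. Theorems 4.4 and 4.5 therefore give the following.

**Corollary 4.6** (Sharp complexity). *As $\chi\to\infty$ and $Q\to\infty$,*

$$R^\star(\chi,\kappa)=\chi^{(1/2+o(1))\log_2Q}.$$

*For each large fixed $\chi$ and all sufficiently large $\kappa$,*

$$R^\star(\chi,\kappa)=(\log\kappa)^{\frac12\log_2\chi+O(\log\log\chi)}.$$

Taking $\chi=\log\kappa$ rules out any bound polynomial in $\chi$ and $\log\kappa$. When $\chi\ge\log\kappa$ and $Q$ is large, Theorem 4.3 on two machines is also optimal up to a constant factor in the exponent.

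We return to the example of Section 1.

**Corollary 4.7** (Latent factors). *Suppose machine $k$ holds $n_k\ge9\big(\sqrt d+\sqrt{2\log(2K/\delta)}\big)^2$ independent examples from $\mathcal N(0,T^TD_kT)$. Here $\operatorname{cond}(T)=O(1)$, and the $D_k\succeq0$ are arbitrary diagonal matrices. With probability at least $1-\delta$, for all labels and all $\lambda>0$, Algorithm 2 solves ridge regression in $\sqrt K\,(\log\kappa)^{O(1)}\log(2/\epsilon)$ rounds.*

Indeed, the singular values of a $d\times n_k$ standard Gaussian matrix lie within $\sqrt d+\tau$ of $\sqrt{n_k}$ with probability at least $1-2e^{-\tau^2/2}$ [20]. A union bound and a rescaling of each $D_k$ give (3) with $\eta=4$.

Small distortion does not help the usual methods. Identical quadratic objectives have $\chi=1$, and gradient methods still need order $\sqrt\kappa$ steps on them [21]. For CoCoA⁺ with adding, take $d=1$ and two machines, each holding the example $x=1$, with labels $\pm1$. Again $\chi=1$, but each round with exact local solutions multiplies the error in the dual variables by exactly $1-1/\kappa$, where $\kappa=1+1/\lambda$.

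## 5. Discussion and Related Work

*Distributed Methods Allowing Local Optimization.* The subproblem, the parameter $\sigma'$ and the accuracy $\Theta$ come from [1]. An accelerated version appears in [2]. ProxSkip [8] and DualFL [9] need order $\sqrt\kappa$ rounds with no assumption on the partition. Our bounds improve on $\sqrt\kappa$ when $K$ and $\chi$ are $\kappa^{o(1)}$, in which case Theorem 4.4 gives $\kappa^{o(1)}$ rounds.

*Methods Based on Similarity.* If the Hessians of the local average losses differ by at most $\delta$ in norm, order $\sqrt{1+\delta/\lambda}$ rounds suffice and are needed [3, 6, 7]. Recent analyses continue to use this parameter [10]. In Corollary 4.7 the ratio $\delta/\lambda$ can be of order $\kappa$. When the data really are similar, these methods are faster than ours.

*Alternating Direction Methods.* For two exactly commuting matrices, cycling the parameter of the Peaceman–Rachford iteration gives a logarithmic dependence on $\kappa$ [11, 12]. This is the closest precedent for our upper bounds. Widlund [13] treats a noncommutative case arising from differential equations. Theorem 4.4 needs commutativity only up to a constant factor, and Theorem 4.5 gives the cost of that factor.

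*Multilevel Methods.* The preconditioner $S$ is analyzed by the standard subspace correction argument [14], and nested Chebyshev iterations are as in [15]. The coarse model $\Gamma$ matches the gradient of the fine problem, as in nonlinear multigrid [16]. Our levels are Moreau envelopes of the local objectives, and the recursion bisects the range of levels, so its depth is only $m$.

*Regularity Conditions.* Condition (1) is related to linear regularity of convex sets [17] and to $K$-closedness in interpolation theory [18]. Lemma 3.2(b) uses Hoffman's bound [22], which also underlies first-order rates for linear programs that depend only on the constraint matrix [23]. Our lower bound combines the chain argument of [3] and Arveson's construction of triangular left inverses [19] with a new matrix built from a weighted binomial tree.

## 6. Conclusion

Bounded distortion lets local solvers replace the polynomial dependence on the condition number by a polylogarithmic one for quadratic losses, and by a quasi-polylogarithmic one in general. For ridge regression on two machines, the exponent is determined to first order. The lower bound applies to support-respecting methods and does not cover arbitrary encodings of the data. We have not optimized the constants or the local work, and the sharp exponent for non-quadratic losses remains open.

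## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

The first claim is immediate for $t=L$. For $t<L$, put $y=t(x-v)$, so that $y=\nabla\varphi(v)=\nabla e_t\varphi(x)$. Substituting $v+z$ for the minimization variable and expanding the square gives

$$e_t\varphi(x+h)-e_t\varphi(x)-\langle y,h\rangle=\min_z\Big\{\varphi(v+z)-\varphi(v)-\langle y,z\rangle+\frac t2\|z-h\|^2\Big\}=e_t\psi(h).$$

Let $\Pi_k$ be the orthogonal projection onto the range of $X_k$. The function $\varphi_k^t$ is convex, $t$-smooth, and depends only on $\Pi_kx$. Its Bregman functions are therefore at most $\frac t2\|\Pi_kh\|^2$. The summation map on the product of the ranges has squared norm at most $\sigma'$, and its adjoint is $h\mapsto(\Pi_kh)_k$. Hence $\sum_k\|\Pi_kh\|^2\le\sigma'\|h\|^2$, which proves the second claim. ∎

### A.2 Proof of Lemma 3.2

Fix $h$ and $t$, and let $h_k$ attain the minimum in $e_t\varphi_k(h)$. The proximal map is nonexpansive and fixes $0$, so $\|h_k\|\le\|h\|$.

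(a) For each coordinate $j$, let $\zeta_j$ be a number of least modulus among $(Th_1)_j,\dots,(Th_K)_j$. Set $z=T^{-1}\zeta/\chi$. A convex function that is even in each coordinate is nondecreasing in the modulus of each coordinate. Therefore

$$\varphi_k(z)\le\omega_k(\zeta/\chi)\le\omega_k(Th_k/\chi)\le\frac\eta\chi\,\omega_k(Th_k/\eta)\le\frac1\chi\Big(\varphi_k(h_k)+\frac\mu2\|h\|^2\Big).$$

Also,

$$\|z-h/\chi\|^2\le\frac{\|T^{-1}\|^2}{\chi^2}\sum_k\|T(h_k-h)\|^2\le\frac1\chi\sum_k\|h_k-h\|^2.$$

Summing the first bound over $k$ and adding $t/2$ times the second gives (1). Under (3), take $\omega_k(\zeta)=\frac12\zeta^TD_k\zeta$.

(b) Let $Z_k$ be the set of $z$ such that $x_i^Tz$ lies between $0$ and $x_i^Th_k$ for all $i\in\mathcal P_k$. The function $\varphi_k$ is a sum of convex functions of the numbers $x_i^Tz$, each minimized at $0$. Hence $\varphi_k\le\varphi_k(h_k)$ on $Z_k$.

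Each $Z_k$ contains $0$ and $h_k$. By Hoffman's bound [22], the distance to a nonempty polyhedron is at most the constraint violation times a constant that depends only on the constraint matrix. So some $z\in\bigcap_kZ_k$ satisfies $\|z-h\|^2\le\chi\sum_k\|h_k-h\|^2$, where $\chi\ge1$ depends only on the data and the partition. The point $z/\chi$ proves (1). For orthogonal data, $e_t(\sum_k\varphi_k)=\sum_ke_t\varphi_k$. ∎

### A.3 Proof of Lemma 4.2

By duality, the suboptimality of $h=0$ in (LO) is $e_t\varphi(x)\le\frac t2\|x\|^2$. Translating $h$ preserves the form of (LO), so the solver can be restarted from its last output. After $N$ calls, the expected suboptimality is at most $\Theta^N\frac t2\|x\|^2$.

The suboptimality of $h$ is at least $\|X_k(h-h^\star)\|^2/(2tn^2)$. The vector $X_kh/n$ thus has mean square error at most $\Theta^Nt^2\|x\|^2$. It determines both the message and the point $v=x+X_kh/(tn)$ of Lemma 3.1.

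Each algorithm is a fixed finite composition of Lipschitz maps. By induction over the steps, every intermediate vector has mean square error $O(\Theta^N)$. ∎

### A.4 Proof of Theorem 4.3

We show by induction that Halve halves the suboptimality of its problem. For $\rho\le\beta^2$ this follows from Lemma 3.1 and the rate of the accelerated gradient method [21].

Let $\rho>\beta^2$. Then $s\le u$ and $t'<t$. Ratios decrease along the recursion, so $\sigma'\rho\le\kappa$. Consider one cycle, and let $\Delta$ and $\Delta_1$ be the suboptimalities of $x$ and $x_1$ in $\Phi$.

*Step 1.* Let $\hat x$ minimize $\Phi+\frac u2\|\cdot-x\|^2$. Then $\nabla\Phi(\hat x)=u(x-\hat x)$, and convexity gives

$$\Delta\ge\langle\nabla\Phi(\hat x),x-\hat x\rangle=\|\nabla\Phi(\hat x)\|^2/u.$$

The subproblem starts with suboptimality at most $\Delta$ and ends with at most $\Delta/\kappa^2$. Its final suboptimality dominates the Bregman function of $\Phi$ at $\hat x$, evaluated at $x_1-\hat x$. Since $\Phi$ is $2\sigma't$-smooth and $\sigma't\le\kappa u$,

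$$\|b'-\nabla\Phi(\hat x)\|^2\le4\sigma't\Delta/\kappa^2\le u\Delta.$$

The subproblem value does not increase, so we obtain

$$\Delta_1\le\Delta,\qquad\|b'\|^2\le4u\Delta.\tag{4}$$

*Steps 2 and 3.* By Lemma 3.1,

$$\Phi(x_1+z)-\Phi(x_1)=\sum_k\psi_k^t(z)+\langle b',z\rangle+\frac s2\|z\|^2.$$

Since $e_{t'}\psi_k\le\psi_k^t$, we have $\min\Gamma\le-\Delta_1$. As $\Gamma(0)=0$, it follows that $\Gamma(h)\le-\Delta_1/2$. In particular $\Gamma(h)\le0$, which gives $\|h\|\le2\|b'\|/s$.

*Step 4.* Let $\Psi(z)=\Phi(x_1+z)-\Phi(x_1)+\frac u2\|z-h/\chi\|^2$. By (1) and $\lambda\le s$, there is $z=h/\chi+\delta$ with

$$\sum_k\psi_k(z)+\frac{t'}2\|\delta\|^2\le\frac1\chi\Big(\sum_ke_{t'}\psi_k(h)+\frac s4\|h\|^2\Big).$$

We have $\psi_k^t\le\psi_k$. Since $\chi\ge4$, we also have $\frac s2\|z\|^2\le\frac s{4\chi}\|h\|^2+s\|\delta\|^2$. Using $s+u/2\le t'/4$ and then (4),

$$\Psi(z)\le\frac{\Gamma(h)}\chi+\langle b',\delta\rangle-\frac{t'}4\|\delta\|^2\le-\frac{\Delta_1}{2\chi}+\frac{\|b'\|^2}{t'}\le-\frac{\Delta_1}{2\chi}+\frac\Delta{8\chi}.$$

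The initial suboptimality in step 4 satisfies

$$\Psi(0)-\min\Psi\le\frac{u\|h\|^2}{2\chi^2}+\Delta_1\le\Big(\frac{8\rho}{\beta\chi^2}+1\Big)\Delta\le\kappa\Delta.$$

After $q$ halvings it is at most $\Delta/\kappa\le\Delta/(8\chi)$. The new $x$ therefore has suboptimality in $\Phi$ at most

$$\Big(1-\frac1{2\chi}\Big)\Delta_1+\frac\Delta{4\chi}\le\Big(1-\frac1{4\chi}\Big)\Delta.$$

Since $e^{-3/4}<1/2$, the $\lceil3\chi\rceil$ cycles halve it.

*Counting rounds.* Let $N_j$ be the largest cost of Halve for ratios up to $\beta^{1+2^j}$. Then $N_0\le C\chi\sqrt{\sigma'}$ and

$$N_j\le\lceil3\chi\rceil\big(1+(2q+1)N_{j-1}\big).$$

The ratio of $P$ is at most $\kappa=\chi^Q\le\beta^{1+2^m}$. Calling Halve $\lceil\log_2(1/\epsilon)\rceil$ times proves the theorem. ∎

### A.5 Proof of Theorem 4.4

Let $H=\sum_kH_k$, $A=H+\lambda I$ and $J=2^m$. Since $t_J\ge L$,

$$A_j\preceq A_{j+1}\preceq\chi A_j,\qquad A_j\preceq(\lambda+\sigma't_j)I,\qquad\tfrac12A\preceq A_J\preceq A.$$

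Define $E_{ij}(z,h)=\|z\|_{A_j}^2+t_i\|z-h\|^2$. The point $z=t_i(H+t_iI)^{-1}h$ has $\|z\|\le\|h\|$. Substituting it and using (2) gives

$$\min_zE_{ij}(z,h)\le\|h\|_{H:t_i}^2+\lambda\|h\|^2\le\chi\|h\|_{A_i}^2.\tag{5}$$

We prove by induction that $B_{ij}$ is symmetric and that

$$\tfrac12M_{ij}^{-1}\preceq B_{ij}\preceq M_{ij}^{-1},\qquad E_{ij}(G_{ij}h,h)\le2\chi\|h\|_{A_i}^2.\tag{6}$$

Chebyshev iteration is used in the following form. On a positive interval whose endpoints have ratio $r$, there is a polynomial $\pi$ of degree $O(\sqrt r)$ with $x\pi(x)\in[\frac12,1]$. If $S,M\succ0$ and the spectrum of $SM$ lies in that interval, then $B=\pi(SM)S$ is symmetric and $\frac12M^{-1}\preceq B\preceq M^{-1}$.

For $j=i+1$, the spectrum of $M_{ij}$ lies in $[t_i,(2+\sigma'\chi)t_i]$, and $E_{ij}(h,h)\le\chi\|h\|_{A_i}^2$. So (6) holds. For a longer interval, write $M=M_{ij}$ and $G=G_{lj}$, and note that $t_l\ge4t_i$.

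*The operator $B_{ij}$.* The formula for a least-norm solution gives

$$\|x\|_{S^{-1}}^2=\min\Big\{\chi^{-1}\|v\|_{B_{lj}^{-1}}^2+\|h\|_{B_{il}^{-1}}^2\ :\ v+Gh=x\Big\}.$$

For every such decomposition, $\|v\|_M\le\|v\|_{M_{lj}}$ and

$$\|Gh\|_M^2\le E_{lj}(Gh,h)+2t_i\|h\|^2\le2\chi\|h\|_{M_{il}}^2.$$

Hence $\|x\|_M^2\le4\chi\|x\|_{S^{-1}}^2$.

Conversely, choose $h=x$ and $v=x-Gx$. Then $\|h\|_{M_{il}}\le\|x\|_M$ and

$$\|v\|_{M_{lj}}^2\le2\|x\|_{A_j}^2+2E_{lj}(Gx,x)\le(2+4\chi)\|x\|_M^2.$$

Hence $\|x\|_{S^{-1}}^2\le11\|x\|_M^2$. The spectrum of $SM$ lies in $[1/11,4\chi]$, so $O(\sqrt\chi)$ Chebyshev steps give the first part of (6).

*The operator $G_{ij}$.* Let $z'=G_{il}h$ and $z=Gz'$. Then

$$E_{ij}(z,h)\le E_{lj}(z,z')+2t_i\|z'-h\|^2\le2\chi E_{il}(z',h)\le4\chi^2\|h\|_{A_i}^2.$$

The excess of $E_{ij}(z,h)$ over its minimum is $\|z-z^\star\|_M^2$, where $Mz^\star=t_ih$. Each correction step divides this excess by at least four. It ends at most $\chi\|h\|_{A_i}^2$, and (5) gives the second part of (6).

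*Counting rounds.* Each operator is a linear straight-line program in the symmetric matrices $A_j$. Running the program in reverse applies its transpose with the same number of multiplications. The shortest intervals cost $O(\sqrt{\sigma'\chi})$ rounds, and each doubling multiplies the cost by $O(\sqrt\chi\log\chi)$.

Finally, $\frac12A\preceq M_{0J}\preceq2A$ and $aA\preceq\nabla^2P\preceq A$. In the norm defined by $B_{0J}^{-1}$, the objective has condition number at most $8/a$. The accelerated gradient method thus needs $O(a^{-1/2}\log(2/\epsilon))$ gradients and applications of $B_{0J}$. ∎

### A.6 Proof of Theorem 4.5

We first construct a triangular matrix whose norm is at least $g^p$, but which amplifies by only $O(g)$ across any single cut of its coordinates. The norm will give the number of rounds, and the bound across cuts will give the distortion.

#### A.6.1 A weighted binomial tree

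Fix $g\ge2$. The tree of order $0$ is a single node. The root of the tree of order $j$ has $j$ children. Its $r$-th child is the root of a tree of order $j-r$ and has weight $g2^{1-r}$.

The tree of order $p$ has $J=2^p$ nodes. Number them in post-order: the first subtree, then the second, and so on, with the root last. For $c\in\mathbb R^J$, define $y=Rc$ by

$$y_\ell=c_\ell+\sum_rg2^{1-r}\,y_{\,r\text{-th child of }\ell}.$$

Then $R=(I-W)^{-1}$ is unit lower triangular, where the weight matrix $W$ satisfies $W^{p+1}=0$. The rows of $W$ have disjoint supports and squared norms at most $\frac43g^2$, so $\|R\|\le(1+\|W\|)^p\le(2g)^p$. The path through first children gives an entry $g^p$ of $R$. Thus

$$g^p\le\|R\|\le(2g)^p.$$

For $\theta\ge0$, let $\mathcal G_\theta=\{(c,\theta Rc):c\in\mathbb R^J\}\subset\mathbb R^{2J}$. We group the coordinates into $J$ pairs, one for each node.

**Lemma A.1.** *Suppose the first $\ell$ pairs of a vector in $\mathcal G_\theta$ have total squared norm $E$. Then some vector in $\mathcal G_\theta$ has the same first $\ell$ pairs and squared norm at most $9g^2E$.*

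*Proof.* Call $\sum(c_o^2+\theta^2y_o^2)$, summed over a set of nodes $o$, the *energy* of that set. Let $\nu_j$ be the least energy of a tree of order $j$ whose root has $y=1$. Clearly $\nu_j\ge\theta^2$. The tree of order $j-1$ embeds in the tree of order $j$, preserving the root and the weights. Extending by zero shows that $\nu_j\le\nu_{j-1}$.

Call a node *closed* if it is among the first $\ell$, and *open* if it is not closed but has a closed descendant. The open nodes form a path from the root, and each has order at least one. The children of an open node are, in order, some closed ones, at most one open one, and some whose subtrees contain no closed node. For $\ell<J$, the subtrees of the closed children of open nodes partition the closed nodes. The case $\ell=J$ is trivial.

Keep $c$ on the closed nodes. For an open node $o$ of order $j$, let $\bar y_o$ be the weighted sum of the values $y$ of its closed children, and set $c_o=0$. If $o$ is not the root, its next sibling has order $j-1$ and half the weight of $o$. Fill the subtree of that sibling with a least-energy assignment of root value $-2\bar y_o$. Set $c=0$ on all remaining nodes. By induction up the path, each open child is cancelled by its sibling, so $y_o=\bar y_o$ for every open node.

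Let $E_o$ be the energy of the subtrees of the closed children of $o$. These children have order at most $j-1$. By the Cauchy–Schwarz inequality and the monotonicity of $\nu$,

$$\nu_{j-1}\bar y_o^2\le\tfrac43g^2\sum_{o'\text{ closed child of }o}\nu_{j-1}y_{o'}^2\le\tfrac43g^2E_o.$$

The node $o$ and the subtree of its sibling add energy at most $(\theta^2+4\nu_{j-1})\bar y_o^2\le\frac{20}3g^2E_o$. Since $\sum_oE_o=E$, the total is at most $(1+\frac{20}3g^2)E\le9g^2E$. ∎

#### A.6.2 Triangular coordinates

**Lemma A.2.** *There are $J\times2J$ matrices $Y$ and $Z$, block lower triangular with $1\times2$ blocks, such that:*

1. *$Z$ vanishes on $\mathcal G_\theta$, $\|Z\|\le1$ and $\|Y\|\le4g$;*
2. *$\|u\|^2/(Cg^2)\le g^{-2}\|Yu\|^2+\|Zu\|^2\le C\|u\|^2$ for all $u$;*
3. *each diagonal block $Z_{\ell\ell}$ is orthogonal to $(1,\theta)$ and has norm at least $1/(4g)$, and each $Y_{\ell\ell}$ has a component of length at least $1$ along $(1,\theta)$.*

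*Proof.* Orthonormalize the columns of $\binom I{\theta R}$ from last to first. This gives a block lower triangular isometry $V=\binom I{\theta R}U$ onto $\mathcal G_\theta$, with $U$ lower triangular. Orthonormalize the rows of $(-\theta R\ \ I)$ from first to last to obtain $Z$. Then $\binom{V^T}Z$ is orthogonal. The matrix $Y_0=U^{-1}(I\ \ 0)$ is block lower triangular and satisfies $Y_0V=I$.

Arveson's distance formula [19] states that the operator-norm distance from a square matrix to the lower triangular matrices is the largest norm of its corners with rows $\le\ell$ and columns $>\ell$. We apply it to $Y_0Z^T$.

Let $\xi$ vanish in its first $\ell$ entries, and put $z=Z^T\xi$. Then $Zz=\xi$, so $z$ satisfies the first $\ell$ equations defining $\mathcal G_\theta$. By Lemma A.1, $z$ shares its first $\ell$ pairs with some $V\zeta$ for which $\|\zeta\|\le3g\|\xi\|$. By triangularity, $Y_0z$ shares its first $\ell$ entries with $Y_0V\zeta=\zeta$. Every corner therefore has norm at most $3g$.

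So there is a lower triangular $U'$ for which $F=Y_0Z^T-U'$ has norm at most $3g$. Set $Y=Y_0-U'Z$. Then $YV=I$ and $YZ^T=F$, that is,

$$\binom YZ=\begin{pmatrix}I&F\\0&I\end{pmatrix}\binom{V^T}Z.$$

This proves claims 1 and 2.

After its rows are grouped by node, $\binom YZ$ is block triangular, and its inverse has norm at most $4g$. Its diagonal blocks thus have singular values at least $1/(4g)$. The block $Z_{\ell\ell}$ is parallel to $(-\theta,1)$. Finally, $Y_{\ell\ell}V_{\ell\ell}=1$, where $V_{\ell\ell}$ is parallel to $(1,\theta)^T$ and has norm at most one. This proves claim 3. ∎

#### A.6.3 The instance

Let $r=\|R\|$ and $N=\lceil r\rceil$. At each *site* $i=1,\dots,N$ there are variables $a_i,b_i,c_i,c_i'\in\mathbb R^J$. Collect them in a vector $x$, and put $c_{N+1}=0$. Define

$$q_1(x)=\sum_i\Big(\|a_i\|^2+\|b_i\|^2+\|R(c_i'-c_{i+1})\|^2\Big),$$

$$q_2(x)=\sum_i\Big(\|a_i+c_i\|^2+\|b_i+R(c_i-c_i')\|^2\Big).$$

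The regression parameter is $w=\Lambda x$, where the diagonal matrix $\Lambda$ multiplies every variable of node $\ell$ by $M^{J-\ell}$. Here $M=C_1g^2(2g)^p$ for a large absolute constant $C_1$.

The examples of machine $k$ are the scalar linear forms in $w$ whose squares make up $q_k$. Let $\xi$ be a unit top right singular vector of $R$. Give the examples $a_1+c_1$ the labels $\xi$, the examples $a_1$ the labels $-\xi$, and all others the label zero. With the loss $\frac12(\cdot-\text{label})^2$ and $n\lambda=\frac12M^{-2J}$,

$$2n\big(P(w)-P(0)\big)=\Psi(x):=q_1(x)+q_2(x)+\tfrac12M^{-2J}\|\Lambda x\|^2-2\langle\xi,c_1\rangle.$$

*Distortion.* Put $e_i=R(c_i'-c_{i+1})$, $u_i=(a_i,\,b_i-e_i)$ and $v_i=u_i+(c_i,\,R(c_i-c_{i+1}))$. Then $q_2=\|v\|^2$, and $q_1$ is within absolute constant factors of $\|u\|^2+\|e\|^2$.

Group the variables by node. The map $x\mapsto(u,c,e)$ is block lower triangular. Because $R$ has unit diagonal, its diagonal blocks and their inverses have norm $O(1)$.

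The difference operator on sites has singular values $\theta\in[0,2]$. Rotate $c$ and the first half of $u$ by its right singular vectors, and the second half of $u$ by its left singular vectors. These rotations act within nodes. They split $(u,c)$ into $N$ independent parts, in each of which $v=u+(c,\theta Rc)$.

In each part take $Y$ and $Z$ from Lemma A.2, so that $Zu=Zv$. Use the coordinates $(Yu,Yv,Zu,e)$. By claim 2 of the lemma, $q_1$ and $q_2$ are equivalent, with ratio $O(g^2)$ between the upper and lower constants, to the diagonal forms

$$g^{-2}\|Yu\|^2+\|Zu\|^2+\|e\|^2\qquad\text{and}\qquad g^{-2}\|Yv\|^2+\|Zu\|^2.$$

These forms remain diagonal when the coordinates are rescaled. Divide $(Yu)_\ell$ and $(Yv)_\ell$ by $\|Y_{\ell\ell}\|$, and $(Zu)_\ell$ by $\|Z_{\ell\ell}\|$. Let $T_0$ be the resulting map from $x$ to the coordinates. It is block lower triangular with norm $O(gr)$.

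To bound its diagonal blocks, let $\alpha$ and $\alpha_\perp$ be the components of $u_\ell$ along and orthogonal to $(1,\theta)$, and put $\alpha'=\alpha+\sqrt{1+\theta^2}\,c_\ell$. By claims 1 and 3, the diagonal block sends $(u_\ell,c_\ell)$ to

$$(\tau\alpha+\tau'\alpha_\perp,\ \ \tau\alpha'+\tau'\alpha_\perp,\ \ \pm\alpha_\perp),\qquad\tau^2+\tau'^2=1,\quad|\tau|\ge\frac1{4g}.$$

So the diagonal blocks of $T_0$ have norm $O(1)$ and inverses of norm $O(g)$.

Set $T=\Lambda T_0\Lambda^{-1}$, where the left factor scales the new coordinates of node $\ell$ by $M^{J-\ell}$. Then $Tw$ is a further rescaling of the coordinates. The diagonal blocks are unchanged, and the $j$-th block subdiagonal is multiplied by $M^{-j}$. The off-diagonal part therefore has norm $O(gr/M)=O(1/(C_1g))$.

For $C_1$ large, it follows that $\operatorname{cond}(T)=O(g)$. Hence (3) holds with $\mu=0$ and $\max\{\eta,\operatorname{cond}(T)^2\}\le C_0g^2$ for a large absolute constant $C_0\ge C_1$. Choose $g=\sqrt{\chi/C_0}\ge2$. By Lemma 3.2, the distortion is at most $\chi$.

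*Condition number.* Since $\Lambda\succeq I$, we have $\sigma_{\max}=O(r^2)$, and we may take $\sigma'=2$. Also $r\le\chi^p$ and $M\le\chi^{p+2}$. For $C_0$ large, the condition number is at most

$$Cr^2M^{2J}\le\chi^{2p+1+2J(p+2)}\le\chi^{9p2^p}\le\kappa.$$

*Rounds.* The examples with nonzero labels involve only site 1. Every connected component of either machine lies within two adjacent sites. The output of a support-respecting method after $s-1$ rounds is therefore supported on the first $s$ sites. We show that $s\ge r/36$, and may assume $s\le N$.

The vector $R(c_i-c_{i+1})$ is a signed sum of three vectors whose squared norms appear in $q_1+q_2$. Since $c_{s+1}=0$,

$$q_1+q_2\ge\frac13\sum_{i\le s}\|R(c_i-c_{i+1})\|^2\ge\frac{r^2}{3s}\langle\xi,c_1\rangle^2.$$

Thus the output satisfies $\Psi\ge-3s/r^2$.

For comparison, take $a=b=0$, $c_i=\zeta\,\frac{N+1-i}N\,\xi$ and $c_i'=c_{i+1}$, with $\zeta\in\mathbb R$. Then $q_1=0$ and $q_2\le2N\zeta^2$, and the regularizer contributes at most $N\zeta^2$. Hence

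$$\min\Psi\le\min_\zeta\,(3N\zeta^2-2\zeta)=-\frac1{3N}\le-\frac1{6r}.$$

A $\frac12$-accurate output has $\Psi\le-1/(12r)$. This forces $s\ge r/36\ge\frac1{36}(\chi/C_0)^{p/2}$. ∎
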